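\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bvn}{\textnormal{\textsc{BvN-sys}}}
\newcommand{\rr}{\textnormal{\textsc{rr-sys}}}
\newcommand{\comp}{\textnormal{\textsc{comp-sys}}}
\newcommand{\sys}{\textnormal{\textsc{sys}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vv}{\ddot{v}}
\newcommand{\para}[1]{\vspace{2pt}\noindent\textbf{#1:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Completion Time Bounds for Reconfigurable
Datacenter Networks on $M(v,u)$ Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical switch can fit its matchings to the demand, paying a delay $R$ for
each, or it can rotate through fixed matchings at no delay and relay traffic.
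Griner and Avin compared these two designs with a composite of both, for one
switch with $n$ ports of unit rate. On mixtures of uniform traffic and a regular
demand graph, they showed that the worst-case completion times of the first two
are $1+R(n-1)$ and $2-2/n$. For $0<R<(2n-4)/n^2$ the composite is faster, needing
at most $(1+\sqrt{1+4R(n-1)})/2$.

This paper proves their theorem from five short lemmas and Hall's theorem. The
proof needs none of their analysis of traffic skewness and none of their
matrix-splitting algorithms.

It also gives more. In the same range of $R$, one cut shows that the composite
bound cannot be improved by any split or routing when the critical degree of the
demand graph is an integer, and it gives the exact value for every even $n$.
\end{abstract}

\section{Introduction}

Optical circuit switches allow a datacenter network to change its topology while
it runs. The designer of such a network faces two costs. Time is lost whenever
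the switch is reconfigured, and capacity is lost whenever traffic is relayed
through an intermediate node.

Each of the two standard designs avoids one of these costs. A
\emph{demand-aware} system, \bvn, computes a Birkhoff--von Neumann (BvN)
decomposition of the demand and sends everything in one hop, but it pays for each
matching \cite{eclipse}. A \emph{demand-oblivious} system, \rr, runs quickly
through a fixed round-robin list of matchings, but it has to relay concentrated
demands \cite{rotornet,sirius}. A \emph{composite} system, \comp, divides the
demand between the two.

Griner and Avin \cite{GA} put the three systems in one model and compared their
worst-case \emph{demand completion time} (DCT), the reciprocal of throughput.
Their main result \cite[Theorem~8]{GA} concerns the matrices $M(v,u)$, in which
a fraction $u$ of the traffic is uniform and the rest is spread evenly over a
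$v$-regular directed graph. On this family it determines the DCT of \bvn\ and of
\rr. It also shows that \comp\ beats both when the reconfiguration delay
satisfies $0<R<(2n-4)/n^2$. We reprove this result in the same model, and our
contributions are as follows.

\para{A Short Proof}
The argument in \cite{GA} bounds the skewness of optimal traffic schedules,
builds round-robin schedules one permutation at a time, and derives piecewise
formulas in $u$, $v$ and $R$ for a splitting algorithm called \textsc{Pivot}. We
use none of these steps. A rescaling, valid for every schedule, removes $u$.
The composite bound then follows from two schedules that do not split the demand
at all. For \rr, two classical arguments from load balancing apply directly, and
we give them in full.

\para{The Worst Case of the Composite System}
The analysis in \cite{GA} locates the worst case of \textsc{Pivot}, at a critical
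degree $\vv$. It does not rule out that a better scheduler has its worst case
elsewhere. For $R$ in the above range, we show that the optimal scheduler has a
worst case at degree $\lfloor\vv\rfloor$ or $\lceil\vv\rceil$. We also obtain the
exact DCT if $\vv$ is an integer or $n$ is even. The reason is that a $v$-regular
graph with $v\ge n/2$ can have an independent set of size $n-v$, and relaying
does not help traffic to leave that set.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:bvn}, \ref{sec:rr}
and~\ref{sec:comp} treat the three systems, and Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:related} reviews earlier work and the origin
of each step. Section~\ref{sec:discussion} discusses demands outside $M(v,u)$,
with one proof deferred to the Appendix.

\section{Model and Problem Definition}\label{sec:model}

We work in the setting of \cite[Section~VI]{GA}: there are $n\ge2$ nodes, ports
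have rate one, a demand-aware reconfiguration takes time $R>0$, and a round-robin
reconfiguration takes no time.

\subsection{Preliminaries}

\para{Demand matrices}
A \emph{demand matrix of load $\lambda$} is a nonnegative $n\times n$ matrix $X$
with zero diagonal whose rows and columns all sum to $\lambda$. Node $s$ has
$X[s,d]$ units to deliver to node $d$. A \emph{derangement} is a permutation
matrix with zero diagonal.

\para{The family $M(v,u)$}
For an integer $1\le v\le n-1$, let $M(v)$ be the finite set of demand matrices
of load one with all entries in $\{0,1/v\}$. Thus $M(1)$ consists of the
derangements, and $M(n-1)$ contains only the \emph{uniform matrix} $U$. For
$0\le u\le1$, put
\[
 M(v,u)=\{uU+(1-u)X : X\in M(v)\}.
\]
Let $\cM$ be the union of all these sets.

\para{K\"onig's theorem}
A square $0/1$ matrix with exactly $v$ ones in each row and column is a sum of
$v$ permutation matrices \cite{konig}. Indeed, for $v\ge1$, any $k$ rows contain
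$kv$ ones, and these occupy at least $k$ columns. By Hall's theorem \cite{hall},
this condition guarantees a permutation matrix among the ones. Subtract it and
repeat.

\subsection{Schedules and Completion Times}

The nodes share one switch. A \emph{schedule} is a finite sequence of slots. In a
slot of length $\alpha$ the switch holds a derangement $P$, and each link $(i,j)$
with $P[i,j]=1$ can carry up to $\alpha$ units. Traffic is divisible. It travels
over one link, or over two links with the second hop in a later slot. The
\emph{time} of a schedule is the sum of its slot lengths and reconfiguration
delays.

\begin{definition}[DCT]
For a system \sys, let $\Delta(\sys,X)$ be the infimum of the times of its
schedules that deliver all of $X$. The \emph{system DCT} on a family
$\mathcal F$ is
\[
 \Delta(\sys,\mathcal F)=\sup_{X\in\mathcal F}\Delta(\sys,X).
\]
A matrix attaining the supremum is a \emph{worst case}.
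\end{definition}

In \cite{GA} the system DCT is the worst-case time of the best scheduling
algorithm. This is the same quantity, since the algorithm receives $X$ as input.

\section{The Demand-Aware System: \bvn}\label{sec:bvn}

\begin{definition}[\bvn]
Given $X$ of load $\lambda$, the system chooses a decomposition
$X=\sum_{i=1}^k\beta_iP_i$ into derangements, with $\beta_i>0$. It holds $P_i$
for time $\beta_i$ and sends all traffic in one hop. Since
$\sum_i\beta_i=\lambda$, the time is $\lambda+kR$.
\end{definition}

\begin{lemma}[Bounds for \bvn]\label{lem:bvn}\leavevmode
\begin{enumerate}
\item[(a)] If $X$ has load $\lambda$ and no entry above $1/v$, then
$\Delta(\bvn,X)\ge\lambda(1+Rv)$.
\item[(b)] \bvn\ serves each matrix of $M(v)$ in time $1+Rv$, and each matrix of
$M(v,u)$ in time at most $1+R(n-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $\beta_i$ is at most $1/v$, so $k\ge\lambda v$.

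(b) Let $X\in M(v)$. K\"onig's theorem partitions the nonzero cells of $X$ into
$v$ derangements, which gives the first claim. It also partitions the remaining
off-diagonal cells into $n-1-v$ derangements. The matrix $uU+(1-u)X$ is constant
on each of these $n-1$ derangements, which gives the second.
\end{proof}

\section{The Round-Robin System: \rr}\label{sec:rr}

\begin{definition}[\rr]
Fix $n-1$ derangements that together contain every link $(i,j)$, $i\ne j$,
exactly once. A \emph{cycle} holds them in turn, each for the same slot length.
A schedule of \rr\ is a sequence of cycles, with no reconfiguration delay.
\end{definition}

As in the analysis of \cite{GA}, time is counted in complete cycles, and the slot
length may differ from one cycle to the next. Hence, in a schedule of time $t$,
\begin{equation}\label{eq:cap}
 \text{each link carries at most } \frac{t}{n-1}\text{ units.}
\end{equation}

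We begin with the lower bound, which is the count of direct and relayed traffic
of Keslassy et al.~\cite{keslassy}.

\begin{lemma}[Lower bound for \rr]\label{lem:rrlow}
Every derangement $P$ has $\Delta(\rr,P)\ge2-2/n$.
\end{lemma}

\begin{proof}
In time $t$ the links carry at most $nt$ units in total. Each source has only one
destination, so by \eqref{eq:cap} at most $nt/(n-1)$ of the $n$ units demanded
arrive in one hop. The others are carried twice. Therefore
$nt\ge2n-nt/(n-1)$, which is $t\ge2-2/n$.
\end{proof}

The matching upper bound is Valiant load balancing \cite{valiant,chang}.

\begin{lemma}[Upper bound for \rr]\label{lem:rrup}
Every demand matrix $X$ of load one has $\Delta(\rr,X)\le2-2/n$.
\end{lemma}

\begin{proof}
Cut each demand $X[s,d]$ into $n$ equal pieces, one for each node $q$, including
$s$ and $d$. Move that piece from $s$ to $q$ in a first cycle and from $q$ to $d$
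in a second, skipping any move from a node to itself. In the first cycle, link
$(s,q)$ carries $\sum_dX[s,d]/n=1/n$. In the second, link $(q,d)$ carries
$\sum_sX[s,d]/n=1/n$. So $2(n-1)$ slots of length $1/n$ suffice.
\end{proof}

\section{The Composite System: \comp}\label{sec:comp}

\begin{definition}[\comp]\label{def:comp}
Given $X$ of load one, the system chooses a split $X=B+C$ into demand matrices of
loads $\lambda$ and $1-\lambda$, for some $0\le\lambda\le1$. It serves $B$ with
\bvn\ and then $C$ with \rr, and the two times add.
\end{definition}

Mixing a demand with uniform traffic never makes it harder for this system.

\begin{lemma}[Removing $u$]\label{lem:u}
For every demand matrix $X$ of load one and every $0\le u\le1$,
\[
 \Delta(\comp,\,uU+(1-u)X)\le\Delta(\comp,X).
\]
\end{lemma}

\begin{proof}
Take a composite schedule for $X$, and let $t$ be the sum of its slot lengths.
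Each node sends at least one unit at rate one, so $t\ge1$. Multiply all slot
lengths and all amounts sent by $1-u$. Then append a cycle of total length $u$
that delivers $uU$ in one hop. No reconfiguration delay has been added, and the
slot lengths now sum to $(1-u)t+u\le t$.
\end{proof}

\section{The System DCTs on the $M(v,u)$ Family}\label{sec:main}

We can now state the main result. Define the \emph{critical degree} $\vv$ as the
positive solution of $1+Rx=(n-1)/x$, and let $\tau$ be the common value of the
two sides. Explicitly,
\[
 \vv=\frac{\sqrt{1+4R(n-1)}-1}{2R},\quad
 \tau=\frac{\sqrt{1+4R(n-1)}+1}{2}.
\]

\begin{theorem}[System DCTs on $M(v,u)$]\label{thm:main}
In the model of Section~\ref{sec:model}, each of the three systems has a worst
case in $\cM$ with $u=0$, and the following hold.
\begin{enumerate}
\item[(i)] $\Delta(\bvn,\cM)=1+R(n-1)$, and the uniform matrix is a worst case.
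\item[(ii)] $\Delta(\rr,\cM)=2-2/n$, and every derangement is a worst case.
\item[(iii)] $\Delta(\comp,\cM)\le\tau$. If $R<(2n-4)/n^2$, then a worst case
lies in $M(\lfloor\vv\rfloor)\cup M(\lceil\vv\rceil)$. If in addition $\vv$ is an
integer or $n$ is even, then
\begin{equation}\label{eq:exact}
 \Delta(\comp,\cM)=
 \max\Bigl\{1+R\lfloor\vv\rfloor,\frac{n-1}{\lceil\vv\rceil}\Bigr\},
\end{equation}
which equals $\tau$ when $\vv$ is an integer.
\end{enumerate}
\end{theorem}

This is \cite[Theorem~8]{GA} with \eqref{eq:exact} added. There the worst case of
\comp\ is written $M(\vv,0)$. That set is defined only for integer $\vv$, so we
have made the rounding explicit.

The condition on $R$ has a simple meaning. The increasing function $x(1+Rx)$
equals $n-1$ at $\vv$ and exceeds $n-1$ at $x=n-1$. At $x=n/2$ it is below $n-1$
exactly when $R<(2n-4)/n^2$. So the condition is equivalent to
\begin{equation}\label{eq:range}
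 n/2<\vv<n-1 .
\end{equation}
In this range $\tau=1+R\vv<1+R(n-1)$ and $\tau=(n-1)/\vv<2-2/n$. The theorem
therefore yields the separation found in \cite{GA}.

\begin{observation}
If $0<R<(2n-4)/n^2$, then \comp\ has a strictly smaller system DCT on $\cM$ than
both \bvn\ and \rr.
\end{observation}

\para{A Numerical Example}
Take $n=64$ and $R=1/64$, as in \cite{GA}. Then $\vv\approx39.1$ and
$\tau\approx1.611$. The system DCTs of \bvn, \rr\ and \comp\ on $\cM$ are exactly
$127/64$, $126/64$ and $103/64$.

\subsection{The Composite System on $M(v)$}

For real $x>0$, put
\[
 g(x)=\min\Bigl\{1+Rx,\ \frac{n-1}{x}\Bigr\}.
\]

\begin{lemma}[DCT of \comp\ on $M(v)$]\label{lem:mv}
Every $X\in M(v)$ has $\Delta(\comp,X)\le g(v)$. If $v\ge n/2$, then equality
holds for some $H_v\in M(v)$.
\end{lemma}

\begin{proof}
Serving all of $X$ with \bvn\ takes $1+Rv$, by Lemma~\ref{lem:bvn}(b). Sending
all of $X$ in one hop, during a single cycle with slot length $1/v$, takes
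$(n-1)/v$. This proves the upper bound.

Now let $v\ge n/2$. Divide the nodes into a set $S$ of size $n-v$ and a set $T$
of size $v$, and identify $T$ with $\mathbb Z_v$. Let $H_v$ have entry $1/v$ on
all pairs between $S$ and $T$, in both directions, and on the pairs $(i,i+j)$
within $T$ for $1\le j\le2v-n$. Its other entries are zero. Since $0\le2v-n<v$,
the diagonal is zero and every row and column has $v$ nonzero entries. Thus
$H_v\in M(v)$.

Consider any split $H_v=B+C$ with loads $\lambda$ and $1-\lambda$. By
Lemma~\ref{lem:bvn}(a), serving $B$ takes at least $\lambda(1+Rv)$. The matrix
$C$ has no demand within $S$, so $|S|(1-\lambda)$ units must cross the $|S|v$
links from $S$ to $T$. By \eqref{eq:cap}, this takes at least
$(1-\lambda)(n-1)/v$. The two times sum to at least $g(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (i) is Lemma~\ref{lem:bvn}(b), together with Lemma~\ref{lem:bvn}(a) for
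$X=U$ and $v=n-1$. Part (ii) is Lemmas~\ref{lem:rrlow} and~\ref{lem:rrup}. In
both parts the worst cases have $u=0$.

For (iii), Lemma~\ref{lem:u} shows that a worst case lies in the finite set
$\bigcup_vM(v)$, so again it has $u=0$. The function $g$ equals the increasing
function $1+Rx$ up to $\vv$, and the decreasing function $(n-1)/x$ from there on.
Hence Lemma~\ref{lem:mv} gives
\[
 \Delta(\comp,\cM)\le\max_{1\le v\le n-1}g(v)\le g(\vv)=\tau .
\]

To locate the worst case, assume \eqref{eq:range}, and put $a=\lfloor\vv\rfloor$
and $b=\lceil\vv\rceil$. Over the integers, $g$ is largest at $a$ or $b$. If
$a\ge n/2$, then by Lemma~\ref{lem:mv} one of $H_a,H_b$ is a worst case and
\eqref{eq:exact} holds. This covers integer $\vv$ and even $n$.

Otherwise $a=(n-1)/2$ and $b=(n+1)/2$. Since $R<(2n-4)/n^2<2/(n+1)$, every
$v\le a-1$ satisfies
\[
 g(v)\le1+\frac{n-3}{n+1}=\frac{n-1}{b}=g(b).
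\]
Also $g(v)\le g(b)$ for $v\ge b$. As $H_b$ attains $g(b)$, either $H_b$ or a
member of $M(a)$ is a worst case.
\end{proof}

\para{Remark}
The schedulers of \cite{GA} serve $C$ either in one hop or by load balancing in
time $(1-\lambda)(2-2/n)$. Under that restriction, \emph{every} $X\in M(v)$ with
$v\ge n/2$ can replace $H_v$ in Lemma~\ref{lem:mv}. Indeed, some entry of $C$ is
at least $(1-\lambda)/v$, and $2-2/n\ge(n-1)/v$, so both options take at least
$(1-\lambda)(n-1)/v$. For integer $\vv$ in the range \eqref{eq:range}, all of
$M(\vv)$ is then worst, as in the analysis of \textsc{Pivot}.

\section{Related Work}\label{sec:related}

\para{Demand-aware systems}
Scheduling a circuit switch under a reconfiguration delay is studied
algorithmically in, for example, Eclipse \cite{eclipse}. On $M(v,u)$, K\"onig's
theorem already supplies the decompositions that we need. Our proof of part (i)
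is essentially the one in \cite{GA}.

\para{Round-robin systems}
Routing through a uniformly chosen intermediate node is due to Valiant and
Brebner \cite{valiant}. Chang, Lee and Jou \cite{chang} used it in load-balanced
switches, and Zhang-Shen and McKeown \cite{zhangshen} used it on the full mesh.
Keslassy et al.~\cite{keslassy} determined the optimal oblivious throughput by
comparing direct and relayed traffic, and a related count appears in \cite{amir}.
Dong, Wang and Yi \cite{dong} recently obtained the constant $2-2/n$ from the
same two ideas, for oblivious parallel computation. We claim no novelty for
Lemmas~\ref{lem:rrlow} and~\ref{lem:rrup}. The first replaces the bounds of
\cite{GA} on skewness and inactive cells, along with an exchange argument about
optimal schedules. The second replaces the schedulers \textsc{Perm} and
\textsc{MulP}, which need a BvN decomposition and two cycles for each of its
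terms.

\para{Composite systems}
Cerberus \cite{cerberus} and D3 \cite{d3} also combine rotating and demand-aware
matchings. The only earlier proof of the bound in part (iii) that we know of is
the one in \cite{GA}. The two competing times $1+Rv$ and $(n-1)/v$, their
crossing point, and the idea of serving uniform traffic separately all come from
that paper. Here the last idea is applied to an arbitrary schedule, so no
algorithm has to be analyzed as a function of $u$. We have not seen the matrices
$H_v$ used for this problem, nor the resulting lower bound against all composite
schedules.

\para{General demands}
Bentert, Avin and Schmid \cite{bentert} proved that, for large $n$, a
demand-aware $(2n-1)$-regular multigraph achieves throughput $5/8-o(1)$ on any
doubly stochastic demand. Their model has no reconfiguration delay and allows
relaying over all links, so it differs from the one considered here.

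\section{Discussion}\label{sec:discussion}

The lower bound in Lemma~\ref{lem:mv} combines two obstacles. Small entries force
many reconfigurations, and a cut makes relaying useless. Within $M(v)$ the degree
controls both, and strengthening one weakens the other. A general matrix can
present both at once, as the Appendix shows.

\begin{observation}[General demands]\label{obs:general}
Let $\mathcal D$ be the family of all demand matrices of load one. If $n\ge4$ is
even and $R\ge16/n^2$, then $\Delta(\comp,\mathcal D)=2-2/n$.
\end{observation}

Griner and Avin asked for the worst general demand of \comp. For these
parameters, which include $n=64$ and $R=1/64$, the observation answers their
question: in the worst case, \comp\ is no faster than \rr. The proof relies on
Definition~\ref{def:comp}, under which each part of the split has equal row and
column sums and only the round-robin part may be relayed. We do not treat more
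flexible composites. On $\cM$, with $R<(2n-4)/n^2$, the only case in which we
have not computed the exact DCT is that of odd $n$ with $n/2<\vv<(n+1)/2$.

\appendices
\section{Proof for Section~\ref{sec:discussion}}

This appendix is not used in the proof of Theorem~\ref{thm:main}. The matrix $N$
below is a known example of a doubly stochastic matrix in which every permutation
meets a small entry. See \cite{marcus} for early work on questions of this kind.

\begin{proof}[Proof of Observation~\ref{obs:general}]
The upper bound is Lemma~\ref{lem:rrup}. For the lower bound, put $m=n/2$,
$p=\lfloor(m+1)/2\rfloor$ and $q=\lceil(m+1)/2\rceil$. Then $p+q=m+1$ and
$pq\ge n^2/16$. With $J$ denoting an all-ones block, let
\[
 N=\begin{pmatrix}
 \frac1{pq}J_{p\times q}&\frac1pJ_{p\times(p-1)}\\[3pt]
 \frac1qJ_{(q-1)\times q}&0
 \end{pmatrix},\quad
 X=\begin{pmatrix}0&N\\N&0\end{pmatrix}.
\]
The $m\times m$ matrix $N$ is doubly stochastic, so $X\in\mathcal D$. Consider
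any split $X=B+C$ with loads $\lambda$ and $1-\lambda$.

The first $p$ rows of $N$ cannot all be matched to its last $p-1$ columns. So
every derangement in the support of $X$ meets an entry $1/(pq)$, and every
coefficient in a decomposition of $B$ is at most $1/(pq)$. Serving $B$ therefore
takes at least $\lambda(1+Rpq)\ge2\lambda$.

To serve $C$, a total of $m(1-\lambda)$ units must cross the $m^2$ links from the
first half of the nodes to the second. By \eqref{eq:cap}, this takes at least
$(1-\lambda)(n-1)/m=(1-\lambda)(2-2/n)$. The two times sum to at least $2-2/n$.
\end{proof}

\end{document}
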